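# SHARP WORK EXPONENTS FOR VARIABLE-MESH STOCHASTIC APPROXIMATION OF SCALAR ELLIPTIC INCLUSIONS WITH A MAXIMAL MONOTONE GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work a stochastic iteration saves by moving from coarse to fine meshes. The problem is a scalar symmetric elliptic inclusion with an arbitrary maximal monotone graph, a smooth convex lower-order term, and data in $L^p$, $2\le p<\infty$. The Galerkin spaces must satisfy an inverse inequality and the usual $L^2$ and $L^p$ error estimates for the linear problem, but no discrete maximum principle. We couple the refinement to a vanishing Yosida regularization. If $p>2d/(d-1)$, an accelerated scheme reaches root-mean-square energy error $O(h)$ with work $O(h^{-d})$ and sampling effort $O(h^{-2})$. For smaller $p$, the work exponent is $(d+1)p/(2p-2)$, up to logarithms. For linear elements in dimensions two and three, we prove that no local coarse-to-fine method has a smaller worst-case exponent. We also find the sharp exponent of the unaccelerated scheme.

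**Keywords.** Cascadic multigrid; Complexity lower bounds; Maximal monotone graphs; Multivalued variational inequalities; Stochastic approximation.

## 1. INTRODUCTION

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $V:=H_0^1(D)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(D)$, and $\|\cdot\|_p$ for the norm of $L^p(D)$. Given a bounded, symmetric, uniformly positive definite matrix field $\mathbf a$, put
$$a(u,v):=\int_D\mathbf a\nabla u\cdot\nabla v,\qquad \|v\|_a^2:=a(v,v),\qquad A:=-\operatorname{div}(\mathbf a\nabla\,\cdot).$$
Let $\beta=\partial\phi$ be a maximal monotone graph in $\mathbb R$ with $\phi\ge\phi(0)=0$. Let $\psi$ be a given function, and let $J:L^2(D)\to\mathbb R$ be smooth and convex, typically an expectation. We study the multivalued variational inequality of finding $\bar u\in V$ and $\bar\lambda\in L^2(D)$ such that
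$$A\bar u+\nabla J(\bar u)+\bar\lambda=0,\qquad \bar\lambda\in\beta(\bar u-\psi)\quad\text{a.e. in }D.\tag{1.1}$$

For $c>0$, let $\phi_c(s):=\min_r\{\phi(r)+(s-r)^2/(2c)\}$. The Yosida approximation $\beta_c:=\phi_c'$ is nondecreasing and $1/c$-Lipschitz, and
$$\lambda=\beta_c(s)\iff\lambda\in\beta(s-c\lambda).\tag{1.2}$$
Consider finite-dimensional spaces $V_0\subset V_1\subset\dots\subset V$ with mesh parameters $h_j:=2^{-j}$, approximations $\psi_j$ of $\psi$, and parameters $c_j>0$. The discretized problem on level $j$ is to find the minimizer $w_j\in V_j$ of
$$E_j(v):=\tfrac12\|v\|_a^2+\int_D\phi_{c_j}(v-\psi_j)+J(v).\tag{1.3}$$
We equip $V_j$ with a Hilbert norm $|\cdot|_j$, for example the mass-lumped $L^2$ norm, and denote the corresponding gradient of $E_j$ by $F_j$.

The scheme starts from $U_0:=0$ and visits each level $j=1,\dots,n$ once. It has a plain version ($\gamma=1$) and an accelerated version ($\gamma=2$). On level $j$, choose a step size $t_j>0$ and put $s_k:=t_jk^{\gamma-1}$, $\theta_k:=s_1+\dots+s_k$, and $\theta_0:=0$. Starting from $x_0=u_0:=U_{j-1}$, compute for $k=1,\dots,m_j$
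$$\begin{aligned}
y_k&:=\begin{cases}x_{k-1},&\gamma=1,\\ (\theta_{k-1}u_{k-1}+s_kx_{k-1})/\theta_k,&\gamma=2,\end{cases}\\
x_k&:=x_{k-1}-s_k\big(F_j(y_k)+\xi_{j,k}\big),\qquad u_k:=(\theta_{k-1}u_{k-1}+s_kx_k)/\theta_k,
\end{aligned}\tag{1.4}$$
where $\xi_{j,k}$ is noise of variance at most $\sigma_j^2$. Set $U_j:=u_{m_j}$ and $\tau_j:=\theta_{m_j}$, so that $\frac12t_jm_j^\gamma\le\tau_j\le t_jm_j^\gamma$. On a fixed level, (1.4) is the averaged Robbins–Monro iteration [2] or Lan's accelerated iteration [3].

We define the *work* and the *sampling effort* by
$$W:=\sum_{j=1}^nm_jh_j^{-d},\qquad M:=\sum_{j=1}^nm_j\sigma_j^{-2}.\tag{1.5}$$
Two examples illustrate the setting.

**Example 1.1** (Free Boundary Problems)**.** Let $J(u)=-\langle f,u\rangle$. Suitable graphs $\beta$ give the obstacle problem, the two-phase membrane problem, dead-core problems, and implicit time steps for the Stefan problem. For linear elements and piecewise linear $\psi_j$, the nonlinear element integrals in $F_j$ are divided differences of a $(d+1)$-fold primitive of $\beta_{c_j}$. Hence $W$ is proportional to the operation count whenever the primitives are explicit, as they are for graphs with finitely many affine pieces.

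**Example 1.2** (Sparse Control under Uncertainty)**.** Let $Y_\zeta u\in V$ solve $-\operatorname{div}(\zeta\nabla y)=u$ with a random coefficient $\zeta$. Consider minimizing
$$\tfrac12\mathbb E\|Y_\zeta u-y_d\|^2+\tfrac12\|\nabla u\|^2+\|u\|_1\quad\text{subject to}\quad -1\le u\le1.$$
The optimality condition is (1.1), where $\beta$ is the sum of the sign graph and the normal cone to $[-1,1]$. Only noisy observations of $\nabla J$ are available.

Bai, Khan, Tammer, and Zălinescu [1] proved convergence of stochastic approximation for multivalued variational inequalities on expanding spaces. Their motivation is the saving expected from early iterations on coarse grids, but they do not estimate the work. Their stability estimate for regularized solutions needs a fixed constraint set, and they ask for explicit schedules that combine vanishing regularization with mesh refinement.

We address both matters for the class (1.1), using (1.4) in place of their projection scheme. Our regularization is Tikhonov regularization of the multiplier. Indeed, for $J=-\langle f,\cdot\rangle$ the multiplier solves $A^{-1}\lambda+\beta^{-1}(\lambda)\ni A^{-1}f-\psi$, and replacing $\beta$ by $\beta_c$ adds $c\lambda$ to the left-hand side.

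Deterministic coarse-to-fine iterations are known as cascadic multigrid. For linear $H^2$-regular problems, they reach discretization accuracy with linear work for all $L^2$ data [4, 5]. Smooth semilinear equations are treated in [6]. Blum, Braess, and Suttmeier [7] proposed a version for variational inequalities and demonstrated its efficiency numerically.

Methods that return to coarse grids are studied in [8, 9, 10], and Bueler and Farrell [11] observe optimal complexity in experiments. For obstacle problems with a graph Laplacian, Chen, Peng, and Wang [12] give a randomized algorithm whose cost is linear up to logarithmic factors. For stochastic gradient methods with mesh refinement or multilevel sampling, see [13, 14]. We know of no earlier linear work bound for general graphs $\beta$, and of no lower bound of the kind proved here.

Several of our ingredients are classical. The multiplier estimate goes back to Brezis and Strauss [15]. Nochetto [16] combined regularization with the continuous maximum principle to estimate discretization errors. We use the elliptic reconstruction of [17] and a truncation inequality of the type studied by Bénilan and Crandall [18]. Our lower bound is related to the failure of second-order $L^2$ convergence for obstacle problems found by Christof and Meyer [19].

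**Main Contributions.** For $2\le p<\infty$, define
$$r_\gamma:=\max\Big\{d,\ \Big(d+\frac2\gamma\Big)\frac{p}{2(p-1)}\Big\}.\tag{1.6}$$
The upper bounds hold under hypotheses $(H_1)$–$(H_4)$ below. These require $L^p$ data compatible with the boundary condition, a Lipschitz gradient of $J$, an inverse inequality, second-order $L^2$ and $L^p$ error estimates for the *linear* problem, and martingale difference noise. Nothing is assumed about the growth or continuity of $\beta$, the free boundary, or the signs in the stiffness matrix.

- **Stability under Refinement:** Theorem 2.1 shows that each approximate minimizer on one level is $L^2$-close to an approximate minimizer of almost the same quality on the next level. For $p>2$, this holds even for errors far below the discretization error.
- **Explicit Schedules:** Theorem 3.2 gives root-mean-square energy error $O(h_n)$ with $M=O(h_n^{-2})$ and $W=O(h_n^{-r_\gamma})$, the latter up to logarithms. If $\gamma d(\frac12-\frac1p)>1$, then $W=O(h_n^{-d})$ with no logarithm.
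- **Matching Lower Bounds:** For linear elements and $d\in\{2,3\}$, Theorem 4.1 shows that no local one-way method improves the worst-case exponent $r_2$. It also shows that no stable schedule for the plain scheme improves $r_1$.

The following table summarizes the exponents.

| Dimension | Scheme | Work exponent | Linear work for |
|---|---|---|---|
| 2 | plain | $2p/(p-1)$ | no finite $p$ |
| 2 | accelerated | $\max\{2,\,3p/(2p-2)\}$ | $p>4$ |
| 3 | plain | $\max\{3,\,5p/(2p-2)\}$ | $p>6$ |
| 3 | accelerated | $\max\{3,\,2p/(p-1)\}$ | $p>3$ |

For $p=2$, the exponent is $d+2/\gamma$, the same as for iterating on the finest mesh alone. In contrast to linear equations, the coarse meshes then save no power of $h_n$ in the worst case.

Section 2 contains the stability analysis, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 concludes, and Appendix A proves two auxiliary lemmas.

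## 2. STABILITY OF THE REGULARIZED PROBLEMS UNDER REFINEMENT

Fix $p\in[2,\infty)$, and let $R_j:V\to V_j$ be the $a$-orthogonal projection. We make the following assumptions.

$(H_1)$ We have $\psi\in H^1(D)\cap L^p(D)$, $A\psi\in L^p(D)$, and $0\in\beta(-\psi)$ a.e. on $\partial D$. Moreover, $\|\psi-\psi_j\|_p\le Ch_j^2$.

$(H_2)$ The functional $J$ is convex. Its gradient is $L$-Lipschitz on $L^2(D)$ and maps bounded subsets of $V$ into bounded subsets of $L^p(D)$.

$(H_3)$ We have $V_j\subset L^\infty(D)$. On $V_j$, the norms $|\cdot|_j$ and $\|\cdot\|$ are uniformly equivalent, and $\|v\|_a\le Ch_j^{-1}\|v\|$. There is $C_A\ge1$ such that, for $q\in\{2,p\}$ and $z\in V$ with $Az\in L^q(D)$,
$$\|z-R_jz\|_q\le C_Ah_j^2\|Az\|_q.\tag{2.1}$$

**Remark 2.1** (On the Hypotheses)**.** Condition $(H_1)$ is automatic for $\psi=\psi_j=0$. For $(H_3)$, take $A=-\Delta$ and linear elements on shape-regular quasi-uniform meshes of a convex polygon or polyhedron. Then $R_j$ is uniformly bounded in $W^{1,\infty}$ [20, 21], and hence in $W^{1,p}$. The usual duality argument gives (2.1) if the Dirichlet problem is $W^{2,p}$- and $W^{2,p/(p-1)}$-regular. On rectangles and boxes, this holds for every finite $p\ge2$ by odd reflection. The meshes need not be nonobtuse.

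We record one consequence of (2.1). For $v\in V$, put $g:=v-R_jv$ and $z:=A^{-1}g$. Then $\|g\|^2=a(z-R_jz,v)$ and $\|z-R_jz\|_a^2=\langle g,z-R_jz\rangle\le C_Ah_j^2\|g\|^2$. Therefore,
$$\|v-R_jv\|\le\sqrt{C_A}\,h_j\|v\|_a.\tag{2.2}$$

Put $\Lambda:=4C_A$. We require the regularization parameters to satisfy
$$\Lambda h_j^2\le c_j\le\Lambda,\qquad c_j\le c_{j-1}\le64c_j.\tag{2.3}$$
In this section, $C$ depends only on the problem and on the constants in $(H_1)$–$(H_3)$. We write
$$T_Ks:=\max\{-K,\min\{s,K\}\},\qquad S_Ks:=s-T_Ks,$$
and define
$$f_j:=-\nabla J(w_j),\qquad\lambda_j:=\beta_{c_j}(w_j-\psi_j),\qquad z_j:=A^{-1}(f_j-\lambda_j).$$
The Euler equation for (1.3) says that $w_j=R_jz_j$.

**Lemma 2.1** (Bounds for the Discrete Solutions)**.** *Assume $(H_1)$–$(H_3)$ and (2.3). Then (1.1) has a unique solution, and*
$$\|w_j\|_a+\|f_j\|_p+\|\lambda_j\|_p\le C,\qquad\|w_j-z_j\|_p\le Ch_j^2,\qquad\|w_j-\bar u\|_a\le C\sqrt{c_j}.$$

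*Proof.* **Step 1.** Let $\Pi$ be the projection onto the interval $\beta^{-1}(0)$. By $(H_1)$, $v_0:=\psi+\Pi(-\psi)$ belongs to $V$, and $\phi(v_0-\psi)=0$. Thus (2.2) and (2.3) give
$$\int_D\phi_{c_j}(R_jv_0-\psi_j)\le\frac{(\|R_jv_0-v_0\|+\|\psi-\psi_j\|)^2}{2c_j}\le C.$$
Hence $E_j(w_j)\le E_j(R_jv_0)\le C$. Since $J$ has an affine minorant, $\|w_j\|_a\le C$. Now $(H_2)$ gives $\|f_j\|_p\le C$.

**Step 2.** We have $\lambda_j\in L^p(D)$ because $w_j-\psi_j\in L^p(D)$. The function $\mu:=\beta_{c_j}(z_j-\psi)$ belongs to $V$ by $(H_1)$. By (2.1) and (2.3),
$$\|\mu-\lambda_j\|_p\le\tfrac14\|f_j-\lambda_j\|_p+C.$$
Test the equation
$$A(z_j-\psi)+\mu=f_j-A\psi+(\mu-\lambda_j)$$
with $|T_K\mu|^{p-2}T_K\mu$. This is a nondecreasing Lipschitz function of $z_j-\psi$, so the elliptic term is nonnegative. Hölder's inequality and the limit $K\to\infty$ yield $\|\mu\|_p\le C+\|\mu-\lambda_j\|_p$. Consequently, $\|\lambda_j\|_p\le C+\frac12\|\lambda_j\|_p$. This bounds $\lambda_j$, and (2.1) then bounds $w_j-z_j$.

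**Step 3.** Steps 1 and 2 use only the first pair of inequalities in (2.3). They therefore also apply to the quantities $w',f',\lambda',z'$ on any level $k$ with parameter $c':=\Lambda h_k^2$. We have
$$\|z_j-z'\|_a^2=\langle f_j-f',z_j-z'\rangle-\langle\lambda_j-\lambda',z_j-z'\rangle.$$
By (1.2), $\lambda_j\in\beta(w_j-\psi_j-c_j\lambda_j)$. In $L^2(D)$, this argument of $\beta$ is within $Cc_j$ of $z_j-\psi$, and $w_j$ is within $Cc_j$ of $z_j$. The analogous statements hold for the primed quantities. Monotonicity of $\beta$ and $\nabla J$ therefore gives
$$\|z_j-z'\|_a^2\le C(c_j+c').$$

The same estimate for two primed levels shows that $z'$ converges in $V$ to some $\bar u$ as $k\to\infty$. A subsequence of $\lambda'$ converges weakly in $L^2(D)$. The graph of $\beta$ in $L^2(D)$ is strongly-weakly closed, so the limit solves (1.1). Uniqueness follows from monotonicity. Finally, $\|z_j-\bar u\|_a^2\le Cc_j$ and $\|z_j-w_j\|_a^2=\langle f_j-\lambda_j,z_j-w_j\rangle\le Ch_j^2$. □

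We will compare consecutive levels in the whole space $V$, where truncation is allowed. For a functional $\mathcal E$ that attains its minimum, define the *gap*
$$\Gamma(\mathcal E;v):=\big(2\mathcal E(v)-2\min\mathcal E\big)^{1/2}.$$
If $\mathcal E-\frac12\|\cdot\|_a^2$ is convex, the gap bounds the $\|\cdot\|_a$-distance from $v$ to the minimizer.

**Lemma 2.2** (Horizontal Perturbation of the Graph)**.** *For $i=1,2$, let*
$$\mathcal E_i(v):=\tfrac12\|v\|_a^2+\int_D\Phi_i(x,v)-\langle f,v\rangle$$
*be finite and continuous on $V$, where $\Phi_i(x,\cdot)$ is convex with continuous derivative $b_i(x,\cdot)$. Suppose that, for some $\delta>0$,*
$$b_1(x,s-\delta)\le b_2(x,s)\le b_1(x,s+\delta)\quad\text{for a.e. }x\text{ and all }s.$$
*Then for each $v\in V$ there is $v'\in V$ with $\|v'-v\|_\infty\le\delta$ and $\Gamma(\mathcal E_2;v')\le\Gamma(\mathcal E_1;v)$.*

*Proof.* Let $w$ minimize $\mathcal E_2$, and put $e:=S_\delta(v-w)$ and $v':=w+e$. Then $v-v'=T_\delta(v-w)$, and $a(v-w-e,e)=0$. Therefore,
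$$\begin{aligned}
&\big[\mathcal E_2(w+e)-\mathcal E_2(w)\big]-\big[\mathcal E_1(v)-\mathcal E_1(v-e)\big]\\
&\qquad=\int_0^1\!\!\int_D\big(b_2(x,w+se)-b_1(x,v-e+se)\big)e\,dx\,ds.
\end{aligned}$$
Where $e>0$ we have $v-e=w+\delta$, and where $e<0$ we have $v-e=w-\delta$. The integrand is thus nonpositive. Since $\mathcal E_1(v-e)\ge\min\mathcal E_1$, the claim follows. □

For $c>0$ and $\rho,f\in L^2(D)$, define on $V$
$$\mathcal E[c,\rho,f](v):=\tfrac12\|v\|_a^2+\int_D\phi_c(v-\psi+\rho)-\langle f,v\rangle.$$
This is the minimum over $g\in L^2(D)$ of
$$\tfrac12\|v\|_a^2+\frac1{2c}\|g+\rho\|^2+\int_D\phi(v-\psi-g)-\langle f,v\rangle.$$
The latter functional is $1$-strongly convex for the norm $(\|v\|_a^2+\|g\|^2/c)^{1/2}$, and a change of $(\rho,f)$ adds an affine function to it. Apply Lemma A.1 at $(v,g)$, where $g$ is optimal for the original data. This gives
$$\Gamma(\mathcal E[c,\tilde\rho,\tilde f];v)\le\Gamma(\mathcal E[c,\rho,f];v)+c^{-1/2}\|\tilde\rho-\rho\|+C\|\tilde f-f\|.\tag{2.4}$$

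The next lemma changes both the shift and the regularization parameter. Its essential feature is the coefficient $1$ in front of $\varepsilon$ in the first estimate.

**Lemma 2.3** (Change of Regularization)**.** *Assume $(H_1)$. Let $0<c'\le c\le64c'$ and*
$$\|f\|_p+c^{-1}(\|\rho\|_p+\|\rho'\|_p)\le C_0.$$
*Let $K\ge1$ and $v\in V$, and put $\vartheta:=\sqrt c\,K^{1-p/2}$ and $\varepsilon:=\Gamma(\mathcal E[c,\rho,f];v)$. Then there is $v'\in V$ such that*
$$\Gamma(\mathcal E[c',\rho',f];v')\le\varepsilon+C\vartheta,\qquad\|v'-v\|\le C(cK+\sqrt c\,\varepsilon),$$
*where $C$ also depends on $C_0$.*

*Proof.* The inequality $\|S_Kg\|^2\le K^{2-p}\|g\|_p^p$ gives
$$c^{-1/2}\big(\|S_{cK}\rho\|+\|S_{cK}\rho'\|\big)+\sqrt c\,\|S_K(f-A\psi)\|\le C\vartheta.\tag{2.5}$$
We divide the construction into three steps.

**Step 1.** We remove the shift. By (2.4) and (2.5), replacing $\rho$ by $T_{cK}\rho$ increases the gap by at most $C\vartheta$. Lemma 2.2 with $\delta=cK$ then provides $v_1\in V$ with
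$$\|v_1-v\|_\infty\le cK,\qquad\Gamma(\mathcal E[c,0,f];v_1)\le\varepsilon+C\vartheta.$$

**Step 2.** We change the regularization where the multiplier exceeds $K$ in absolute value. Put
$$\kappa:=c-c',\qquad q(s):=S_K\beta_c(s),\qquad Q(s):=s-\kappa q(s).$$
Then $0\le q'\le1/c$ and $c'/c\le Q'\le1$ a.e., and $Q(0)=0$. Define the convex function
$$\tilde\phi(r):=\int_0^r\beta_c(Q^{-1}(s))\,ds.$$
Since $Q^{-1}(s)$ has the sign of $s$ and $|Q^{-1}(s)|\ge|s|$, we have $\tilde\phi\ge\phi_c$. Substitution gives
$$\tilde\phi(Q(s))=\phi_c(s)-\kappa\int_0^s\beta_c\,q'=\phi_c(s)-\kappa\big(K|q(s)|+\tfrac12q(s)^2\big).\tag{2.6}$$

Let $\tilde{\mathcal E}$ be $\mathcal E[c,0,f]$ with $\phi_c$ replaced by $\tilde\phi$. Put $g:=q(v_1-\psi)$, which belongs to $V$ by $(H_1)$, and $v_2:=v_1-\kappa g$. Then $v_2-\psi=Q(v_1-\psi)$. The chain rule gives $a(v_1-\psi,g)\ge c\|g\|_a^2$, whence
$$\tfrac12\|v_2\|_a^2\le\tfrac12\|v_1\|_a^2-\kappa\langle A\psi,g\rangle.$$
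Together with (2.6) and Young's inequality, this yields
$$\begin{aligned}
\tilde{\mathcal E}(v_2)-\mathcal E[c,0,f](v_1)&\le\kappa\int_D\big((f-A\psi)g-K|g|-\tfrac12g^2\big)\\
&\le\kappa\|S_K(f-A\psi)\|^2-\tfrac\kappa4\|g\|^2.
\end{aligned}$$
Since $\min\tilde{\mathcal E}\ge\min\mathcal E[c,0,f]$, we obtain from (2.5) and Step 1 that
$$\Gamma(\tilde{\mathcal E};v_2)^2+\tfrac\kappa2\|g\|^2\le(\varepsilon+C\vartheta)^2.$$
In particular, $\|v_2-v_1\|=\kappa\|g\|\le\sqrt{2c}\,(\varepsilon+C\vartheta)$.

**Step 3.** The remaining change is a bounded horizontal perturbation. For $r=Q(s)$, (1.2) gives
$$\tilde\phi'(r)=\beta_c(s)=\beta_{c'}\big(s-\kappa\beta_c(s)\big)=\beta_{c'}\big(r-\kappa T_K\beta_c(s)\big).$$
Thus $\beta_{c'}(r-cK)\le\tilde\phi'(r)\le\beta_{c'}(r+cK)$. Apply Lemma 2.2 to $\tilde{\mathcal E}$ and $\mathcal E[c',T_{cK}\rho',f]$ with $\delta=2cK$. We obtain $v'$ with $\|v'-v_2\|_\infty\le2cK$ and gap at most $\varepsilon+C\vartheta$.

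By (2.4), (2.5), and $c\le64c'$, restoring $\rho'$ adds at most $C\vartheta$ to the gap. Adding the three displacements and using $\sqrt c\,\vartheta\le cK$ completes the proof. □

We now return to the discrete spaces. For $u\in V_j$, write $\Gamma_j(u):=(2E_j(u)-2E_j(w_j))^{1/2}$, so that $\|u-w_j\|_a\le\Gamma_j(u)$.

**Theorem 2.1** (Stability of Approximate Minimizers)**.** *Assume $(H_1)$–$(H_3)$ and (2.3), and let $j\ge1$.*

*(a) We have $\|w_j-w_{j-1}\|\le Cc_j^{1-1/p}$.*

*(b) Let $u\in V_{j-1}$, $\varepsilon:=\Gamma_{j-1}(u)$, and $K\ge1$. Then there is $u'\in V_j$ such that*
$$\|u'-u\|\le C\big(c_jK+\sqrt{c_j}\,\varepsilon\big),\tag{2.7}$$
$$\Gamma_j(u')\le\Big(1+\frac{Ch_j}{\sqrt{c_j}}+C\sqrt{c_j}\Big)\varepsilon+C\big(\sqrt{c_j}\,K^{1-p/2}+c_jK\big).\tag{2.8}$$

*Proof.* **Step 1.** We represent the discretization error as a shift. Put $\rho_j:=w_j-z_j+\psi-\psi_j$. By Lemma 2.1, $\|\rho_j\|_p\le Cc_j$. The definition of $z_j$ shows that it minimizes $\mathcal E[c_j,\rho_j,f_j]$ over $V$. Hence, for $e\in V$,
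$$G_j(e)^2:=\Gamma(\mathcal E[c_j,\rho_j,f_j];z_j+e)^2=\|e\|_a^2+2\int_DB_j(x,e),$$
where
$$B_j(x,s):=\phi_{c_j}(w_j-\psi_j+s)-\phi_{c_j}(w_j-\psi_j)-\lambda_js.$$
Let $\mathcal D(w;e):=J(w+e)-J(w)-\langle\nabla J(w),e\rangle\ge0$. For $e\in V_j$, the Euler equation for $w_j$ gives
$$\Gamma_j(w_j+e)^2=G_j(e)^2+2\mathcal D(w_j;e).\tag{2.9}$$

The function $B_j(x,\cdot)$ is nonnegative and has a $1/c_j$-Lipschitz derivative. Therefore $|\partial_sB_j|^2\le2B_j/c_j$, so $\sqrt{2B_j(x,\cdot)}$ is $c_j^{-1/2}$-Lipschitz. Using $\|R_je\|_a\le\|e\|_a$ and (2.2), we obtain for all $e\in V$
$$G_j(R_je)\le G_j(e)+c_j^{-1/2}\|e-R_je\|\le\mu_jG_j(e),\qquad\mu_j:=1+\frac{\sqrt{C_A}\,h_j}{\sqrt{c_j}}\le\frac32.\tag{2.10}$$
This estimate takes the place of a discrete maximum principle.

Below, Lemma 2.3 is always applied with $(c,\rho)=(c_{j-1},\rho_{j-1})$, $(c',\rho')=(c_j,\rho_j)$, and $f=f_{j-1}$.

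**Step 2.** To prove (a), take $v=z_{j-1}$, whose gap is zero, and $K=(\Lambda/c_j)^{1/p}$. Both $c_jK$ and $\sqrt{c_j}K^{1-p/2}$ are at most $Cc_j^{1-1/p}$. Hence the minimizer $\tilde z$ of $\mathcal E[c_j,\rho_j,f_{j-1}]$ satisfies
$$\|\tilde z-z_{j-1}\|\le Cc_j^{1-1/p}.$$
Put $\tilde w:=\tilde z+w_j-z_j$. Then $\|\tilde w-w_{j-1}\|\le Cc_j^{1-1/p}$ and $w_j-\tilde w=z_j-\tilde z$. Subtract the Euler equations for $z_j$ and $\tilde z$, and use the monotonicity of $\beta_{c_j}$ and of $\nabla J$. This gives
$$\|w_j-\tilde w\|_a^2\le\langle\nabla J(w_{j-1})-\nabla J(w_j),w_j-\tilde w\rangle\le L\|w_{j-1}-\tilde w\|\,\|w_j-\tilde w\|.$$
Poincaré's inequality now proves (a).

**Step 3.** To prove (b), put $e:=u-w_{j-1}$, $v:=z_{j-1}+e$, and $\vartheta:=\sqrt{c_j}K^{1-p/2}$. By (2.9), $G_{j-1}(e)\le\varepsilon$. Let $v'$ be given by Lemma 2.3. Replacing $f_{j-1}$ by $f_j$ with the help of (2.4) and (a), we find
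$$G_j(v'-z_j)\le G_{j-1}(e)+C\big(\vartheta+c_j^{1-1/p}\big).\tag{2.11}$$
Define $e':=R_j(v'-z_j)$ and $u':=w_j+e'$. Then
$$u'-u=(w_j-z_j)-(w_{j-1}-z_{j-1})+(v'-v)-(I-R_j)(v'-z_j).$$
By (2.2) and (2.11), the last term has norm at most $Ch_j(\varepsilon+\sqrt{c_j})$. Lemmas 2.1 and 2.3 bound the other terms, and (2.7) follows.

**Step 4.** Put $b:=\vartheta+c_jK+\sqrt{c_j}\,\varepsilon$. Distinguishing the cases $K\le c_j^{-1/p}$ and $K>c_j^{-1/p}$ shows that $c_j^{1-1/p}\le b$. By (a) and (2.7),
$$\|w_j-w_{j-1}\|+\|e'-e\|\le Cb.$$
The formula $\mathcal D(w;e)=\int_0^1\langle\nabla J(w+se)-\nabla J(w),e\rangle\,ds$ shows that $\mathcal D(\cdot\,;e)$ is $2L\|e\|$-Lipschitz. Moreover, the gradient of $\mathcal D(w;\cdot)$ is $L$-Lipschitz and vanishes at $0$. Since $\|e\|\le C\varepsilon$, it follows that
$$\mathcal D(w_j;e')\le\mathcal D(w_{j-1};e)+Cb(\varepsilon+b).$$
Combining this with (2.9)–(2.11), we conclude that
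$$\Gamma_j(u')^2\le\mu_j^2\big(G_{j-1}(e)+Cb\big)^2+2\mathcal D(w_{j-1};e)+Cb(\varepsilon+b)\le\mu_j^2(\varepsilon+Cb)^2.$$
This proves (2.8). □

## 3. ANALYSIS OF MEAN-SQUARE ERROR AND WORK

By $(H_2)$, $(H_3)$, and (2.3), $F_j$ has a Lipschitz constant $L_j\le Ch_j^{-2}$ in the norm $|\cdot|_j$. We take $t_j:=t_0h_j^2$, where $t_0\in(0,1]$ is fixed so that $t_jL_j\le\frac14$ for all $j$. The noise is subject to the following condition.

$(H_4)$ Conditionally on all earlier noise variables, $\xi_{j,k}\in V_j$ has mean zero, and $|\xi_{j,k}|_j^2$ has mean at most $\sigma_j^2$.

Choose $C_*$ such that $|v|_j\le C_*\|v\|_a$ for all $j$ and $v\in V_j$. Put
$$\alpha:=\frac12-\frac1p,\qquad\tau_*:=\max\{\Lambda,(128C_*)^2\},\qquad\varepsilon_j:=\big(\mathbb E\,\Gamma_j(U_j)^2\big)^{1/2}.$$
Constants may now also depend on $t_0$.

**Theorem 3.1** (One-Level Estimates)**.** *Assume $(H_1)$–$(H_4)$ and (2.3). For $\gamma\in\{1,2\}$ and $j\ge1$,*
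$$\varepsilon_j\le\frac{C_*\varepsilon_{j-1}+Cc_j^{1-1/p}}{\sqrt{\tau_j}}+2\sigma_j\sqrt{\frac{\tau_j}{m_j}}.\tag{3.1}$$
*If $c_j\le\tau_j\le3\tau_*$, then also*
$$\varepsilon_j\le\Big(1+\frac{Ch_j}{\sqrt{c_j}}+C\sqrt{\frac{c_j}{\tau_j}}\Big)\varepsilon_{j-1}+C\sqrt{c_j}\Big(\frac{c_j}{\tau_j}\Big)^\alpha+2\sigma_j\sqrt{\frac{\tau_j}{m_j}}.\tag{3.2}$$

*Proof.* Let $\mathscr F$ be generated by the noise on the levels below $j$. By Lemma A.2, almost surely and for all $z\in V_j$ simultaneously,
$$\mathbb E[\Gamma_j(U_j)^2\mid\mathscr F]^{1/2}\le\Gamma_j(z)+\frac{|U_{j-1}-z|_j}{\sqrt{\tau_j}}+2\sigma_j\sqrt{\frac{\tau_j}{m_j}}.$$
For (3.1), take $z=w_j$ and use Theorem 2.1(a).

For (3.2), take $z=u'$ from Theorem 2.1(b), with $u=U_{j-1}$ and $K=(\tau_j/c_j)^{1/p}$. Then
$$\sqrt{c_j}\,K^{1-p/2}=\frac{c_jK}{\sqrt{\tau_j}}=\sqrt{c_j}\Big(\frac{c_j}{\tau_j}\Big)^\alpha.$$
The terms $c_jK$ and $\sqrt{c_j}\,\varepsilon$ in (2.8) are absorbed because $\tau_j\le3\tau_*$.

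In both cases the resulting bound depends only on $\Gamma_{j-1}(U_{j-1})$, so no measurable selection of $z$ is needed. Minkowski's inequality completes the proof. □

We now specify the schedule. Given the finest level $n\ge1$, put
$$\omega_j:=(1+n-j)^2,\qquad c_j:=\Lambda\min\{1,h_j\omega_j\}^2,\qquad\hat\tau_j:=c_j\big(2^{n-j}\omega_j^2\big)^{1/\alpha},\tag{3.3}$$
with $\hat\tau_j:=\infty$ if $p=2$. Let $i$ be the largest $j\in\{1,\dots,n\}$ with $\hat\tau_j\ge\tau_*$, or $0$ if there is none. Let $m_j$ be the least positive integer for which $\tau_j\ge\min\{\tau_*,\hat\tau_j\}$. Finally, allow the noise variance
$$\sigma_j^2:=m_jh_n^2\,2^{|j-i|}.\tag{3.4}$$

**Theorem 3.2** (Error and Work)**.** *Assume $(H_1)$–$(H_4)$, let $\gamma\in\{1,2\}$, and use the schedule above. Then, with $C$ independent of $n$,*
$$\mathbb E\|U_n-\bar u\|_a^2\le Ch_n^2,\qquad M\le3h_n^{-2},$$
*and*
$$W\le\begin{cases}Ch_n^{-d},&\text{if }\gamma d\alpha>1,\\ Cn^Ch_n^{-r_\gamma},&\text{if }\gamma d\alpha\le1.\end{cases}$$
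*Moreover, $\mathbb E\|y_k\|^2\le C$ at all observation points.*

*Proof.* **Step 1.** Since $1\le\omega_{j-1}/\omega_j\le4$, condition (2.3) holds. We also have $t_j\le c_j\le\min\{\tau_*,\hat\tau_j\}$, and $\theta_k\le3\theta_{k-1}$ for $k\ge2$. The minimality of $m_j$ therefore gives
$$c_j\le\min\{\tau_*,\hat\tau_j\}\le\tau_j\le3\min\{\tau_*,\hat\tau_j\}.$$
Moreover, $\hat\tau_{j-1}\ge4\hat\tau_j$. Thus $\tau_j\ge\tau_*$ for $1\le j\le i$, and $\tau_j\le C4^{i-j}$ for $j>i$.

**Step 2.** Consider the levels $j\le i$, and put $b_j:=c_j^{1-1/p}+h_n2^{(i-j)/2}$. By (3.1) and (3.4),
$$\varepsilon_j\le\tfrac1{128}\varepsilon_{j-1}+Cb_j\qquad(1\le j\le i).$$
We have $b_{j-1}\le64b_j$. Also $\varepsilon_0^2\le L_0|w_0|_0^2\le C$ and $b_0\ge1$. Induction gives $\varepsilon_j\le Cb_j$ for $0\le j\le i$.

We claim that $b_i\le Ch_n$. If $i=n$, this follows from $c_n=\Lambda h_n^2$. If $i<n$, then $p>2$, and (3.3) gives
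$$\sqrt{c_j}\,(c_j/\hat\tau_j)^\alpha\le\sqrt\Lambda\,h_n/\omega_j.\tag{3.5}$$
Taking $j=i+1$ and using $\hat\tau_{i+1}<\tau_*$, we obtain $c_i^{1-1/p}\le64c_{i+1}^{1/2+\alpha}\le Ch_n$. In both cases, $\varepsilon_i\le Ch_n$.

**Step 3.** For $j>i$, we have $h_j/\sqrt{c_j}\le h_j+\omega_j^{-1}$ and $\sqrt{c_j/\tau_j}\le\omega_j^{-1}$. Hence (3.2), (3.4), and (3.5) give
$$\varepsilon_j\le\big(1+Ch_j+C\omega_j^{-1}\big)\varepsilon_{j-1}+Ch_n\big(\omega_j^{-1}+2^{(i-j)/2}\big).$$
The sums of $h_j$, $\omega_j^{-1}$, and $2^{(i-j)/2}$ over $i<j\le n$ are bounded independently of $n$. Therefore $\varepsilon_j\le Ch_n$ for $i\le j\le n$. By Lemma 2.1,
$$\mathbb E\|U_n-\bar u\|_a^2\le2\varepsilon_n^2+Cc_n\le Ch_n^2.$$

We have also shown that $\varepsilon_j\le C$ on all levels, and $\sigma_j^2/m_j\le1$ by (3.4). Lemma A.2 with $z=w_j$ thus gives $\mathbb E|x_k-w_j|_j^2\le C$. Each $y_k$ is a deterministic convex combination of $x_0,\dots,x_{k-1}$, so $\mathbb E\|y_k\|^2\le C$.

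**Step 4.** By (3.4), $M=h_n^{-2}\sum_j2^{-|j-i|}\le3h_n^{-2}$. To bound the work, we use $m_j^\gamma\le2\tau_j/t_j$. If $p=2$, this gives $W\le Ch_n^{-d-2/\gamma}$, as claimed. If $p>2$, it gives
$$m_jh_j^{-d}\le C\omega_j^C\min\big\{2^{(d+2/\gamma)j},\ 2^{dj+(n-j)/(\gamma\alpha)}\big\}.$$
When $\gamma d\alpha>1$, the second expression decays geometrically as $j$ decreases from $n$. Summation yields $W\le C2^{dn}$.

Otherwise, the first expression increases with $j$ and the second does not. They agree at $j=n/(1+2\alpha)$, where their value is $2^{r_\gamma n}$. Summation now yields $W\le Cn^C2^{r_\gamma n}$. □

**Remark 3.1** (Total Cost in Example 1.2)**.** Let $D$ be a box with $d\le3$, use linear elements, and let $\zeta$ be uniformly positive and uniformly bounded in $W^{1,\infty}(D)$. Then $(H_2)$ holds for every finite $p$. The level-$l$ Galerkin approximation $g_l$ of the sample gradient $Y_\zeta(Y_\zeta y-y_d)$ has $L^2$ error at most $Ch_l^2(1+\|y\|)$.

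We use a randomized multilevel estimator as in [22]. Set $g_{-1}:=0$. For each $l\ge0$, draw a Poisson number of independent samples of $g_l-g_{l-1}$, with expected number
$$N_l:=C\sigma^{-2}(1+\|y\|^2)h_l^{2+d/2}.$$
Divide their sum by $N_l$, and add over $l$. The result is unbiased. Since $\sum_lh_l^{2-d/2}<\infty$, its variance is at most $\sigma^2$ for a suitable $C$.

Count a linear solve on level $l$ as $O(h_l^{-d})$ operations. Then one observation on level $j$ has expected cost $O(h_j^{-d}+\sigma^{-2}(1+\|y\|^2))$. By Theorem 3.2, the total expected cost for $\gamma=2$ is $O(W+M)=O(h_n^{-d})$. This is the order of one deterministic linear solve on the finest mesh.

**Remark 3.2** (Almost Sure Rate)**.** Run the scheme of Theorem 3.2 for $n=1,2,\dots$, with outputs $U^{(n)}$. The accumulated work obeys the same bound as the last run. For $s>\frac12$, the series $\sum_n n^{-2s}h_n^{-2}\|U^{(n)}-\bar u\|_a^2$ has finite expectation. Hence $\|U^{(n)}-\bar u\|_a=o(n^sh_n)$ almost surely.

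## 4. LOWER BOUNDS FOR ONE-WAY METHODS

We now show that the dependence on $p$ is unavoidable, even without noise. Let $D$ be a polygon or polyhedron, $d\in\{2,3\}$. Let $V_j$ consist of linear elements on nested, shape-regular, quasi-uniform meshes of size comparable to $h_j$. We consider the obstacle problem
$$A=-\Delta,\qquad\beta=\partial I_{[0,\infty)},\qquad\psi=\psi_j=0,\qquad J(u)=-\langle f,u\rangle,\tag{4.1}$$
where $I_{[0,\infty)}$ is the indicator function. A node of level $j$ is *loaded* if $\langle f,\varphi\rangle\ne0$ for its basis function $\varphi$.

**Definition 4.1.** A *local one-way method of radius $R$* starts from zero and generates $m_j\ge1$ functions in $V_j$, successively for $j=1,\dots,n$. Each function generated on level $j$ is supported within distance $Rh_j$ of the union of the earlier supports and the loaded nodes of level $j$. The output $U\in V_n$ is supported in the union of the generated supports. The work is given by (1.5).

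We use the lumped norm $|v|_j^2:=\int_DI_j(v^2)$, where $I_j$ is nodal interpolation. With this norm and exact observations, both versions of (1.4) are local one-way methods. So are cascades of projected Jacobi, projected conjugate gradient, and multicolour Gauss–Seidel steps with a bounded number of colours. Global scalar products and schedules depending on $f$ are allowed.

**Theorem 4.1** (Sharpness of the Exponents)**.** *Consider (4.1), and fix $p\in[2,\infty)$ and $R>0$. There is $\kappa>0$ such that the following holds for every sufficiently large $W$.*

*(a) There is $f$ with $\|f\|_p\le1$ for which every local one-way method of radius $R$ and work at most $W$ satisfies*
$$\|U-\bar u\|_a\ge\kappa\,W^{-1/r_2}(\log W)^{-1}.$$

*(b) There is $f$ with $\|f\|_p\le1$ for which every noise-free run of (1.4) with $\gamma=1$ and work at most $W$ satisfies*
$$\|U_n-\bar u\|_a\ge\kappa\,W^{-1/r_1}(\log W)^{-2}.$$
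*Here the $c_j>0$ are arbitrary, and $t_j\le\min\{h_j^2,1/(4L_j)\}$, where $L_j$ is a Lipschitz constant of $F_j$.*

*Proof.* Fix $\chi_0\in C_c^\infty(B(0,1))$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B(0,\frac12)$. Let $i$ be a level, to be chosen later, and put $h:=h_i$. Each element of level $i$ contains a ball of radius $\varrho h$, where $\varrho>0$ is fixed. For a collection of elements with ball centres $X_k$, put
$$\chi(x):=\delta\sum_k\chi_0\Big(\frac{x-X_k}{\varrho h}\Big),$$
and choose $\delta>0$ so that $\|\Delta\chi\|_p=1$. Functions in $V_i$ are affine on each ball. Therefore,
$$\langle\Delta\chi,v\rangle=-a(\chi,v)=0\quad\text{for all }v\in V_i.\tag{4.2}$$
The constant $\kappa>0$ may change from line to line.

**Step 1.** Suppose that the relevant exponent $r_\gamma$ equals $d$. Let $i$ be minimal with $h_i^{-d}\ge W$, so that the output belongs to $V_i$. Use all elements of level $i$, and take $f=-\Delta\chi$. Then $\delta\asymp h^2$ and $\bar u=\chi$. By (4.2), the error is at least $\|\chi\|_a\asymp h\asymp W^{-1/d}$. From now on, we may assume that $r_\gamma>d$.

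**Step 2.** We construct a load that the levels $j\le i$ do not see, although it changes the solution far from its support. Let $\Sigma\subset D$ be a point if $d=2$ and a closed segment if $d=3$. Fix a closed ball $B\subset D$ disjoint from $\Sigma$.

Choose $N\asymp h^{2-d}$ equally spaced points of $\Sigma$, with spacing a large fixed multiple of $h$. For each point, use one element that contains it. Then
$$\delta\asymp h^{2-2/p},\qquad\|\chi\|_a^2\asymp\delta^2Nh^{d-2}\asymp\delta^2.\tag{4.3}$$
Take $f=\Delta\chi$. By (4.2), all iterates on the levels $j\le i$ vanish.

Let $Z:=\bigcup_kB(X_k,\varrho h/2)$ and $g:=A^{-1}(\mathbf 1_Z/|Z|)$. The Green function of $D$ is positive and continuous off the diagonal, so $g\ge\kappa$ on $B$ for small $h$. Its standard upper bounds give $\|g\|_\infty\le C\log(1/h)$. This is immediate for $d=2$. For $d=3$, it follows from
$$g(x)\le\frac CN\sum_k\frac1{h+|x-X_k|}\le\frac C{Nh}\sum_{k=1}^N\frac1k.$$

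The function $\bar u+\chi\in V$ satisfies $-\Delta(\bar u+\chi)=-\bar\lambda\ge0$, and it is at least $\delta$ on $Z$. Hence
$$v:=\big(\delta g/\|g\|_\infty-\bar u-\chi\big)_+$$
vanishes on $Z$. Consequently $a(g,v)=0$ and $\|v\|_a^2=\langle\bar\lambda,v\rangle\le0$, so $v=0$. Since $\chi=0$ on $B$ for small $h$, we obtain
$$\|\bar u\|_{L^2(B)}\ge\kappa\,\delta/\log(1/h).\tag{4.4}$$

**Step 3.** We prove (a). The loaded nodes lie within $Ch$ of $\Sigma$. The output is therefore supported within distance
$$Ch+R\sum_{j>i}m_jh_j\le Ch+RWh^{d+1}$$
of $\Sigma$. Let $i$ be minimal with $RWh_i^{d+1}\le\frac12\operatorname{dist}(\Sigma,B)$. Then $h\asymp W^{-1/(d+1)}$, and the output vanishes on $B$ when $W$ is large. Since $1/r_2=(2-2/p)/(d+1)$, assertion (a) follows from (4.3), (4.4), and Poincaré's inequality.

**Step 4.** We prove (b). We have $E_j(0)=0$ and
$$E_j(v)\ge\tfrac12\|v\|_a^2+a(\chi,v)\ge-\tfrac12\|\chi\|_a^2.$$
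Lemma A.2 with $z=0$ and $\sigma=0$ gives $|x_k|_j^2\le|U_{j-1}|_j^2+\tau_j\|\chi\|_a^2$. The same bound holds for the average $U_j$.

For $v\in V_{j-1}$, convexity gives $v^2\le I_j(v^2)\le I_{j-1}(v^2)$. Thus $\|v\|\le|v|_j\le|v|_{j-1}$. Summing over the levels above $i$, we obtain
$$\|U_n\|^2\le\|\chi\|_a^2\sum_{j>i}m_jh_j^2\le C\delta^2Wh^{d+2}.$$
Let $i$ be minimal with $Wh_i^{d+2}(\log W)^2\le\kappa_0$, where $\kappa_0>0$ is a small constant. For large $W$, we have $\log(1/h)\le\log W$. Hence, if $\kappa_0$ is small enough, $\|U_n\|$ is at most half the right-hand side of (4.4). It follows that
$$\|U_n-\bar u\|_a\ge\frac{\kappa\,\delta}{\log W}\ge\kappa\,W^{-1/r_1}(\log W)^{-1-2/r_1}.$$
Since $r_1\ge2$, the proof is complete. □

**Remark 4.1** (The Threshold)**.** On a rectangle or box, (4.1) satisfies $(H_1)$–$(H_3)$ uniformly for $\|f\|_p\le1$, so Theorems 3.2 and 4.1 both apply. Local one-way methods can therefore reach energy error $O(h)$ with linear work if $p>2d/(d-1)$. They cannot do so uniformly in $f$ if $p<2d/(d-1)$. At equality, our bounds leave a logarithmic gap.

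## 5. CONCLUDING REMARKS

For scalar elliptic inclusions satisfying $(H_1)$–$(H_4)$, the worst-case saving from a variable mesh is governed by the integrability of the data. Above the threshold $p=2d/(d-1)$, a single accelerated pass has linear work for every maximal monotone graph. Below it, small features of the load are invisible on coarse meshes but act over long distances, and local fine-mesh steps must carry their effect across the domain.

The lower bounds do not apply to methods that return to coarse meshes or alter the coarse loads. The schedules depend on $p$, on the constants in the hypotheses, and on the final level. Constraints encoded in $\beta$ are satisfied only approximately by the iterates. It would be of interest to treat nonsymmetric principal parts, graphs with general dependence on $x$, and graded meshes on domains where (2.1) fails.

## APPENDIX A. AUXILIARY LEMMAS

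**Lemma A.1** (Affine Perturbations)**.** *Let $X$ be a Hilbert space with norm $|\cdot|$, and let $\mathcal E-\frac12|\cdot|^2$ be proper, convex, and lower semicontinuous. If $\ell$ is affine with Lipschitz constant $\vartheta$, then*
$$\Gamma(\mathcal E+\ell;x)\le\Gamma(\mathcal E;x)+\vartheta\quad\text{for all }x\in X.$$

*Proof.* Let $w$ minimize $\mathcal E$, and suppose that $\varepsilon:=\Gamma(\mathcal E;x)$ is finite. Strong convexity gives $|x-w|\le\varepsilon$. For every $y\in X$, it also gives
$$(\mathcal E+\ell)(x)-(\mathcal E+\ell)(y)\le\tfrac12\varepsilon^2-\tfrac12|y-w|^2+\vartheta(\varepsilon+|y-w|)\le\tfrac12(\varepsilon+\vartheta)^2.\qquad\square$$

The next estimate is essentially that of [3]. We include the proof because we need it for comparison points that are not minimizers.

**Lemma A.2** (The Iteration on One Level)**.** *Let $E$ be a convex function on a finite-dimensional Hilbert space with norm $|\cdot|$, and let its gradient $F$ be $\bar L$-Lipschitz. Perform $m$ steps of (1.4) with step size $t\le1/(4\bar L)$, starting from a square-integrable, $\mathscr F$-measurable point $x_0=u_0$. Suppose that, given $\mathscr F$ and the earlier noise, each $\xi_k$ has mean zero and second moment at most $\sigma^2$. Then almost surely, for all $z$ and $1\le k\le m$,*
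$$2\theta_k\,\mathbb E[E(u_k)-E(z)\mid\mathscr F]+\mathbb E[|x_k-z|^2\mid\mathscr F]\le|x_0-z|^2+\frac{4\sigma^2\theta_m^2}m.$$

*Proof.* All iterates are square-integrable because $F$ is Lipschitz. Denote the scalar product by $(\cdot,\cdot)$. Put $\Delta_k:=x_k-x_{k-1}$ and $\ell_k(v):=E(y_k)+(F(y_k),v-y_k)\le E(v)$. We claim that
$$\theta_kE(u_k)\le\theta_{k-1}E(u_{k-1})+s_k\ell_k(x_k)+\tfrac14|\Delta_k|^2.\tag{A.1}$$
For $\gamma=1$, this follows from convexity and $E(x_k)\le\ell_k(x_k)+\frac{\bar L}2|\Delta_k|^2$. For $\gamma=2$, use $E(u_k)\le\ell_k(u_k)+\frac{\bar L}2|u_k-y_k|^2$, together with $u_k-y_k=(s_k/\theta_k)\Delta_k$ and $s_k^2/\theta_k\le2t$.

Since $s_kF(y_k)=-\Delta_k-s_k\xi_k$, we have for fixed $z$
$$\begin{aligned}
s_k\ell_k(x_k)={}&s_k\ell_k(z)+\tfrac12\big(|x_{k-1}-z|^2-|x_k-z|^2-|\Delta_k|^2\big)\\
&-s_k(\xi_k,x_{k-1}-z)-s_k(\xi_k,\Delta_k).
\end{aligned}$$
The last term is at most $s_k^2|\xi_k|^2+\frac14|\Delta_k|^2$, and the term before it has conditional mean zero. Insert this into (A.1), sum over the steps, and take conditional expectations. The asserted bound follows from $\sum_{k\le m}s_k^2\le s_m\theta_m\le2\theta_m^2/m$.

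Both sides are continuous in $z$. Applying the bound on a countable dense set therefore gives it for all $z$ outside a single null set. □
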